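\documentclass{amsart}
\usepackage{amssymb,mathtools,fullpage,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Max}{\textit{Max}}
\newcommand{\Min}{\textit{Min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{ReLU neural nets as games with few turns: an exponential hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the stopping game which Gaubert and Vlassopoulos attach to a ReLU neural network cannot in general be played with fewer changes of player, unless it is given exponentially many states. Call a maximal run of moves by the same player a turn. For every $r\geq 1$, we construct a network with $r+1$ layers of width $w$ such that any stopping game with $r$ turns needs $2^{\Omega(w)}$ states to approximate its output, whatever the horizon, the rewards and the discount factors. Conversely, $2^{O(w)}+O(rw)$ states always suffice. For fixed $r$ and fixed input dimension $d$, the cost of saving one turn lies between $w^{d-o(1)}$ and $O(w^{d+1})$. In the language of networks, this is an exponential hierarchy in the number of negative weights along a path, valid at unbounded depth. Its first level is a lower bound for differences of input convex networks. It also implies an exponential separation of all adjacent depths at width linear in the dimension. Finally, we show that two turns suffice to approximate every network with polynomial description length and Lipschitz constant.
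\end{abstract}
\maketitle
{\small\tableofcontents}

\section{Introduction}
\subsection{Summary of results}
A neural network becomes easier to understand when it can be rewritten as a familiar optimization problem. Gaubert and Vlassopoulos~\cite{GV} found such a rewriting for ReLU nets: the output is the value of a zero-sum stopping game, the \emph{ReLU net game}, which has two states per neuron. A positive weight lets the current player move again, and a negative weight hands the move to the opponent. A net with $L$ layers thus gives a game in which the players may take $L$ turns.

The changes of player are what makes this game more than an optimal stopping problem, so it is natural to ask whether they are needed. One might hope to make each turn last longer and to have fewer of them. Indeed, one turn suffices if the number of states is not limited, and one turn can simulate any Boolean circuit with a linear number of states.

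We prove that \textit{not a single turn can be saved in general without an exponential increase in the number of states} (Theorem~\ref{th-main}). The lower bound applies to all acyclic stopping games whose rewards are affine in the input, with no restriction on the horizon or on the real coefficients. It holds for approximation and for classification. For exact representation, an exponential bound already holds for a simple net with weights $0,\pm1$ (Theorem~\ref{th-example}).

Furthermore, \textit{the exponent in Theorem~\ref{th-main} is optimal up to a constant factor}. A net with $N$ neurons can always be played in $r$ turns with $O(N2^{N/r})$ states, and some nets require $2^{\Omega(N/r)}$ states (Proposition~\ref{prop-upper} and Remark~\ref{rk-tight}).

The net of Theorem~\ref{th-main} has a very large Lipschitz constant. This is unavoidable, since \textit{two turns suffice to approximate a net at a cost polynomial in its description length, its Lipschitz constant and the inverse of the error} (Proposition~\ref{prop-collapse}).

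We give two applications to the one-player case. Some convex maps, which are values of small Markov decision processes, need many turns (Proposition~\ref{prop-convex}). Also, the horizon cannot be shortened cheaply even when all the weights are nonnegative (Proposition~\ref{prop-horizon}). Thus, games with $r$ turns can be exponentially more succinct than nets of depth $r$.

\subsection{The turns of the ReLU net game}
Table~\ref{tab} translates the parameters of a game into those of a net. The weights leaving the input or entering the output do not affect the number of turns.

\begin{table}[ht]
\centering
\caption{\textbf{Resources of a ReLU net and of its game}}\label{tab}
\footnotesize
\begin{tabular}{|l|l|}\hline
\textbf{ReLU net, with skip connections} & \textbf{Stopping game}\\ \hline
Number of neurons & Number of states, up to a factor $2$\\ \hline
Depth & Horizon\\ \hline
Negative weight between two neurons & Change of player\\ \hline
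At most $r-1$ such weights on each path & At most $r$ turns\\ \hline
Input convex net & Optimal stopping problem\\ \hline
Difference of two input convex nets & Game with one turn\\ \hline
Inputs at which a neuron vanishes & Stopping region of a state\\ \hline
\end{tabular}
\end{table}

Let $C_r(d,w)$ be the least integer such that every net with $d$ inputs and $r+1$ layers of width at most $w$ agrees on $[0,1]^d$ with the value of a game with at most $r$ turns and at most $C_r(d,w)$ states. We prove that, for all $r,d\geq1$ and $w\geq 4d$,
\begin{equation}\label{e-summary}
\Big(\frac{w}{176\,d\,\log_2^2(w/d)}\Big)^{d}\;\leq\; C_r(d,w)\;\leq\; 6w\Big(\frac{ew}{d}\Big)^{d}+2rw\enspace .
\end{equation}

The lower bound rests on convexity. During the last turn only one player moves, so each stopping region is convex, however long this turn is. We build exponentially many small cubes of which any convex set cuts only an exponentially small fraction, and a single ReLU layer which maps each of them onto the whole domain. On most of these cubes the last turn of the game involves no decision. The game has then lost a turn while the net has lost a layer, and the argument can be repeated.

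\subsection{Related work}
The ReLU net game was introduced in~\cite{GV}, where it is observed that nonnegative weights give a one-player game. A game of this kind has since been used for attribution~\cite{ZBL}. The authors of~\cite{GV} contrast their nested minimax formula with the representation of Zhang, Naitzat and Lim~\cite{ZNL} as a difference of two convex maps. Our results show that, within stopping games, the nesting cannot be removed efficiently.

Depth separations for ReLU nets go back to Eldan and Shamir~\cite{ES} and Telgarsky~\cite{Tel}. The work closest to ours is that of Safran~\cite{Saf}. He constructs, for every $r$, a net with $d$ inputs and $r+1$ hidden layers of width $w=O(d^4)$ which nets with $r$ hidden layers of width $2^d/(2dr)$ cannot approximate. The outer scheme of our proof is his: one layer copies the hard map into many small cubes, and the first stage of the competitor is affine on most of them. (The latter principle already appears in~\cite{SRV}.) Theorem~\ref{th-main} goes further in two ways. The competitor may have any depth, provided that it has $r$ turns, and the lower bound is $2^{\Omega(w)}$ instead of $2^{\Omega(w^{1/4})}$. Safran also gives an exact separation of three hidden layers from two by a map with polynomial Lipschitz constant. Theorem~\ref{th-example} provides one at every level.

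Input convex nets were introduced by Amos, Xu and Kolter~\cite{AXK}. Hertrich and Loho~\cite{HL} bound their size from below by extension complexity, and Bakaev, Brunck, Hertrich, Reichman and Yehudayoff~\cite{BBH} bound their depth. Hundrieser, Kong and Schmidt-Hieber~\cite{HKS} show that in one variable their number of affine pieces is linear in their size. This separates them from nets of growing depth. Such a count cannot give an exponential separation of adjacent levels, because a net of fixed depth has only polynomially many pieces on a line. Without a bound on the size, two hidden layers represent every ReLU net~\cite{BHR}. In Boolean complexity, the counterpart of our result is the hierarchy for alternations of AND and OR gates~\cite{Has}.

Safran's cubes are centred at perturbed vertices of a hypercube, chosen so that hyperplanes meet few of them. This is not enough against convex sets, since small perturbations of these vertices remain in convex position. Sets without large subsets in convex position were built by K\'arolyi and Valtr~\cite{KV}, by repeated doubling at widely separated scales; see~\cite{Hor,BCH} for related constructions. We borrow this use of separated scales. The new requirement is that a single layer of width $O(d)$ must recognize all the points. This confines us to sets with $2^{O(d)}$ points, and calls for an estimate which is uniform in $d$.

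\subsection{Organization of the paper}
Section~\ref{sec-basics} defines the games and their turns. Section~\ref{sec-points} constructs the point set. Section~\ref{sec-main} proves the lower bound and treats the example with weights $0,\pm1$. Section~\ref{sec-upper} proves the upper bounds, and Section~\ref{sec-appli} gives the applications.

\section{Basics of turn-based stopping games}\label{sec-basics}
We write $t^+\coloneqq\max(t,0)$, $t^-\coloneqq(-t)^+$ and $[m]\coloneqq\{1,\dots,m\}$.

\subsection{Games with a parameter}
\begin{definition}
A \emph{stopping game} with parameter $x\in\R^d$ consists of
\begin{itemize}
\item[--] a finite set of states $S$, partitioned into the states $S^+$ of \Max\ and the states $S^-$ of \Min;
\item[--] affine maps $\alpha_s,\beta_s:\R^d\to\R$, the rewards for stopping and for continuing at $s\in S$;
\item[--] numbers $M_{ss'}\geq0$ such that the graph on $S$ with an arc $s\to s'$ whenever $M_{ss'}>0$ is acyclic;
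\item[--] an initial chance move, given by an affine map $\beta_0$ and numbers $M_{0s}\geq0$.
\end{itemize}
\end{definition}
Here $M_{ss'}$ is the product of a discount factor, possibly greater than one, and a transition probability. Terminal rewards are included in $\beta_s$. The values of the states are given by the Shapley-Bellman recursion
\begin{equation}\label{e-shapley}
U_s\coloneqq\beta_s+\sum_{s'}M_{ss'}V_{s'},\qquad
V_s\coloneqq\begin{cases}\max(\alpha_s,U_s)&\text{if }s\in S^+,\\ \min(\alpha_s,U_s)&\text{if }s\in S^-,\end{cases}
\end{equation}
and the \emph{value} of the game is the map $V\coloneqq\beta_0+\sum_sM_{0s}V_s$.

A \emph{turn} of a path is a maximal run of consecutive states of the same player. The \emph{rank} of $s$ is the largest number of turns of a path starting at $s$, and the \emph{height} of $s$ is the largest number of states of such a path. The \emph{number of turns} of the game is the largest rank, and its \emph{horizon} is the largest height. Along an arc the rank does not increase, and it decreases strictly if the player changes.

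\subsection{Reminder on ReLU neural nets}
A \emph{ReLU net} with $N$ neurons is given by affine maps $A_i$ and real weights $W_{ij}$. It computes
\begin{equation}\label{e-net}
y_i=\Big(A_i(x)+\sum_{1\leq j<i}W_{ij}y_j\Big)^+\quad(i\in[N]),\qquad f(x)=A_0(x)+\sum_{i\in[N]}W_{0i}y_i\enspace .
\end{equation}
Its \emph{depth} is the largest number of neurons on a path of nonzero weights. Its \emph{number of turns} is one plus the largest number of negative weights $W_{ij}$, with $i,j\in[N]$, on such a path. We say that the net has \emph{$L$ layers of width $w$} if its neurons form $L$ groups of size at most $w$ such that the first group reads only $x$, each further group reads only the previous one, and $f$ reads only the last one. Biases are allowed everywhere. The first half of the next statement is~\cite[Theorem~1]{GV}, written with skip connections.

\begin{proposition}\label{prop-dict}
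The output of a net with $N$ neurons is the value of a game with $2N$ states. The value of a game with $N$ states is the output of a net with $N$ neurons. Both constructions preserve the number of turns, and the depth equals the horizon.
\end{proposition}
\begin{proof}
Given a net, create states $i+\in S^+$ and $i-\in S^-$. Put $\alpha_{i\pm}=0$, $\beta_{i\pm}=\pm A_i$, $M_{i\pm,j\pm}=W_{ij}^+$ and $M_{i\pm,j\mp}=W_{ij}^-$. By induction, $V_{i\pm}=\pm y_i$. Then take $\beta_0=A_0$ and $M_{0,i\pm}=W_{0i}^\pm$.

Given a game, let $\epsilon_s=\pm1$ for $s\in S^\pm$, and let $y_s\coloneqq\epsilon_s(V_s-\alpha_s)$. Then~\eqref{e-shapley} reads
\[
y_s=\Big(\epsilon_s\big(\beta_s-\alpha_s+\sum_{s'}M_{ss'}\alpha_{s'}\big)+\sum_{s'}\epsilon_s\epsilon_{s'}M_{ss'}y_{s'}\Big)^+\enspace .
\]
In both cases, negative weights correspond exactly to changes of player.
\end{proof}

\subsection{Stopping regions}
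The \emph{stopping region} of $s$ is the closed set $K_s\coloneqq\{x\mid V_s(x)=\alpha_s(x)\}$. We say that a set $K$ \emph{cuts} a set $Q$ if it meets $Q$ and does not contain $Q$.

\begin{proposition}\label{prop-peel}
Let $Q$ be a closed convex set on which the values of all the states of rank less than $j$ are affine. Then $K_s\cap Q$ is convex for each state $s$ of rank $j$. If none of these sets cuts $Q'\subset Q$, then the values of all the states of rank at most $j$ are affine on $Q'$.
\end{proposition}
\begin{proof}
A successor of a state $s\in S^+$ of rank $j$ either has smaller rank, or is again a state of $S^+$ of rank $j$. By induction on the height, $U_s$ and $V_s$ are convex on $Q$. Hence $K_s\cap Q=\{x\in Q\mid U_s(x)\leq\alpha_s(x)\}$ is convex. Dually, if $s\in S^-$, then $U_s$ is concave on $Q$ and $K_s\cap Q=\{x\in Q\mid U_s(x)\geq\alpha_s(x)\}$ is convex.

If $K_s$ does not cut $Q'$, then either $V_s=\alpha_s$ on all of $Q'$, or $V_s=U_s$ on all of $Q'$. A second induction on the height gives the last assertion.
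\end{proof}

\section{Point sets which are far from convex position}\label{sec-points}
\subsection{Description of the point set}
Fix integers $d,k\geq1$ and put $n\coloneqq kd$. We identify an index $a\in[n]$ with the pair $(h,j)\in[k]\times[d]$ such that $a=(h-1)d+j$. Set
\[
B_h\coloneqq(3nd+3)(3d)^{h-1}\quad(h\geq1),\qquad \eta\coloneqq2^{-B_1}=8^{-nd-1}\enspace .
\]
With $e_1,\dots,e_d$ the canonical basis of $\R^d$, define
\begin{equation}\label{e-points}
z_a\coloneqq(8^{-a},8^{-2a},\dots,8^{-da}),\qquad v_a\coloneqq2^{2jB_h}e_j+z_a,\qquad p_\omega\coloneqq\sum_{a\in[n]}\omega_av_a\quad(\omega\in\{0,1\}^n)\enspace .
\end{equation}
The points $p_\omega$ form a perturbed Cartesian product with $2^k$ values per coordinate. The product structure will let one layer recognize them. The perturbation makes each $v_a$ visible to linear forms which almost vanish on $e_j$. We also put
\begin{equation}\label{e-H}
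D\coloneqq\big(44k(k+2)\big)^d,\qquad H\coloneqq\frac{2^n}{D}=\Big(\frac{2^k}{44k(k+2)}\Big)^d\enspace .
\end{equation}

\subsection{Linear forms as lexicographic orders}
We show that every nonzero linear form orders the points lexicographically once at most $3d$ bits are fixed, and that few orders arise in this way.

\begin{definition}
Let $c\in\R^d$ with $\|c\|_\infty=1$.
\begin{itemize}
\item[--] For $j\in[d]$, let $\lambda_j$ be the largest $h\in[k]$ such that $|c_j|<2^{-B_h}$. Put $\lambda_j\coloneqq1$ if there is none.
\item[--] For $0\leq a\leq n+1$, let $\nu_a\coloneqq\max_{i\in[d]}|c_i|8^{-ai}$, and let $\iota(a)$ be the least $i$ attaining the maximum.
\item[--] The \emph{type} of $c$ consists of $\lambda$, of $\iota$, and of the signs of the $c_i$, zero being counted as positive.
\item[--] An index $a=(h,j)\in[n]$ is \emph{exceptional} if $h=\lambda_j$ or $\iota(a-1)\neq\iota(a+1)$. Otherwise it is \emph{regular}.
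\end{itemize}
\end{definition}

\begin{proposition}\label{prop-types}
There are at most $(2ek(k+2))^d$ types, and each has at most $3d$ exceptional indices. The numbers $|\ip{c}{v_a}|$, for $a$ regular, are at least $4\eta$, and any two of them differ by a factor of at least $2$. Their order, and the signs of the corresponding $\ip{c}{v_a}$, depend only on the type of $c$.
\end{proposition}
\begin{proof}
Passing from $a$ to $a+1$ multiplies $|c_i|8^{-ai}$ by $8^{-i}$, which decreases with $i$. So $\iota$ is nonincreasing, and
\begin{equation}\label{e-nu}
\nu_{a+1}\leq\nu_a/8,\qquad 8\eta\leq\nu_a\leq1/8\qquad(a\in[n])\enspace .
\end{equation}
The number of nonincreasing maps from $\{0,\dots,n+1\}$ to $[d]$ is
\[
\binom{n+d+1}{d-1}\leq\sum_{i\leq d}\binom{(k+2)d}{i}\leq\big(e(k+2)\big)^d\enspace .
\]
There are $k^d$ choices for $\lambda$ and $2^d$ for the signs, which bounds the number of types. The map $\iota$ has at most $d-1$ jumps, so at most $d+2(d-1)$ indices are exceptional.

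Now let $a=(h,j)$ be regular. We isolate a leading term in $\ip{c}{v_a}=c_j2^{2jB_h}+\sum_ic_i8^{-ai}$, and denote its modulus by $m_a$.

\smallskip\noindent\textbf{Case $h>\lambda_j$.} Here $2^{-B_h}\leq|c_j|\leq1$. The leading term is $c_j2^{2jB_h}$, and
\[
\log_2m_a\in[(2j-1)B_h,\,2jB_h]\enspace .
\]
Since $B_{h+1}=3dB_h$, these intervals move to the right as $a$ increases, with gaps of length at least $B_1\geq6$. Moreover $m_a\geq2^{B_1}$. The other terms have total modulus at most $1/7<m_a/2$.

\smallskip\noindent\textbf{Case $h<\lambda_j$.} Here $|c_j|<2^{-B_{h+1}}$, so that
\[
|c_j|2^{2jB_h}\leq2^{-dB_h}\leq\eta\leq\nu_a/8\enspace .
\]
Let $i\coloneqq\iota(a-1)=\iota(a)=\iota(a+1)$. The leading term is $c_i8^{-ai}$, so $m_a=\nu_a$. The maximality of $i$ at $a+1$ if $i'<i$, and at $a-1$ if $i'>i$, gives $|c_{i'}|8^{-ai'}\leq8^{-|i-i'|}\nu_a$. So the other terms have total modulus at most $(\frac18+\frac27)m_a<m_a/2$.

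\smallskip
In both cases $\ip{c}{v_a}$ has the sign of its leading term, which is determined by the type, and its modulus lies in $[m_a/2,3m_a/2]$. List the indices of the first case by decreasing $a$, then those of the second case by increasing $a$. This list depends only on the type. Along it, $m_a$ drops by a factor of at least $8$ at each step and stays at least $8\eta$, by the first case and~\eqref{e-nu}. Hence $|\ip{c}{v_a}|$ drops by a factor of at least $8/3$ at each step and stays at least $4\eta$.
\end{proof}

\begin{proposition}[Subsets in approximately convex position]\label{prop-count}
Let $\Sigma\subset\{0,1\}^n$. Suppose that for each $\omega\in\Sigma$ there is a vector $c^\omega$ with $\|c^\omega\|_\infty=1$ and
\begin{equation}\label{e-support}
\ip{c^\omega}{p_{\omega'}-p_\omega}<4\eta\qquad\text{for all }\omega'\in\Sigma\enspace .
\end{equation}
Then $|\Sigma|\leq D$.
\end{proposition}
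\begin{proof}
Label $\omega\in\Sigma$ by the type of $c^\omega$ and by the bits of $\omega$ at the exceptional indices of this type. There are at most $(2ek(k+2))^d\,8^d\leq D$ labels. Suppose that $\omega\neq\omega'$ have the same label. For $c\in\{c^\omega,c^{\omega'}\}$, the sum
\[
\ip{c}{p_{\omega'}-p_\omega}=\sum_{a:\,\omega_a\neq\omega'_a}(\omega'_a-\omega_a)\ip{c}{v_a}
\]
involves only regular indices. The moduli $t_1>\dots>t_q$ of its terms satisfy $t_i\geq2t_{i+1}$, whence $t_1-t_2-\dots-t_q\geq t_q\geq4\eta$. So the sum has modulus at least $4\eta$, and has the sign of its largest term. By Proposition~\ref{prop-types}, this sign is the same for both choices of $c$. If it is positive, \eqref{e-support} fails for $c^\omega$. If it is negative, \eqref{e-support} fails for $c^{\omega'}$. The labels are therefore distinct.
\end{proof}

\section{ReLU neural nets which need all their turns}\label{sec-main}
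\subsection{Description of the net}
Put
\[
R\coloneqq2^{B_{k+1}},\qquad \rho\coloneqq\eta/d,\qquad \Omega\coloneqq[0,R]^d,\qquad Q_\omega\coloneqq p_\omega+[0,\rho]^d\enspace .
\]

\begin{proposition}\label{prop-cubes}
The $2^n$ cubes $Q_\omega$ are disjoint and contained in $\Omega$. A closed convex set cuts at most $D$ of them. There is a map $T_0:\R^d\to\R^d$, whose coordinates are affine combinations of the neurons of one layer of width less than $2^{k+1}d$, such that $T_0(x)=x-p_\omega$ on each $Q_\omega$.
\end{proposition}
\begin{proof}
The integer $I_j(\omega)\coloneqq\sum_h\omega_{(h,j)}2^{2jB_h}$ is less than $R/2$, and it determines the $k$ bits $\omega_{(h,j)}$. The vectors $z_a$ add at most $1/7$ in total to each coordinate of $p_\omega$, and $\rho\leq2^{-6}$. So $x_j\in[I_j(\omega),I_j(\omega)+\frac12]$ for all $x\in Q_\omega$. This proves the first assertion.

Let $K$ be closed and convex, and let $\Sigma$ be the set of $\omega$ such that $K$ cuts $Q_\omega$. For $\omega\in\Sigma$, pick $x_\omega\in Q_\omega\setminus K$ and $x'_\omega\in Q_\omega\cap K$. By separation, there is $c^\omega$ with $\|c^\omega\|_\infty=1$ and $\ip{c^\omega}{x-x_\omega}\leq0$ for all $x\in K$. Taking $x=x'_{\omega'}$ gives $\ip{c^\omega}{p_{\omega'}-p_\omega}\leq d\rho=\eta$ for all $\omega'\in\Sigma$. Proposition~\ref{prop-count} yields $|\Sigma|\leq D$.

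Finally, let $\phi_j:\R\to\R^d$ be the continuous map which equals $\sum_h\omega_{(h,j)}v_{(h,j)}$ on each of the $2^k$ intervals $[I_j(\omega),I_j(\omega)+\frac12]$, is affine between consecutive intervals, and is constant beyond the extreme ones. It is an affine combination of the maps $t\mapsto(t-\tau)^+$, where $\tau$ runs over the set $\mathcal{T}_j$ of the $2^{k+1}-2$ endpoints of the gaps between these intervals. We take
\[
T_0(x)\coloneqq(x_1^+,\dots,x_d^+)-\sum_{j\in[d]}\phi_j(x_j)\enspace .\qedhere
\]
\end{proof}

The map $T\coloneqq(R/\rho)T_0$ restricts to a homothety from each $Q_\omega$ onto $\Omega$. We denote its $r$th iterate by $T^r$. Let
\[
\psi(t)\coloneqq\max(0,1-|2t-1|)=2t^+-4(t-\tfrac12)^++2(t-1)^+\enspace .
\]
Our net computes
\begin{equation}\label{e-f}
f(x)\coloneqq\psi\big(T^r(x)_1/R\big)\enspace .
\end{equation}

\subsection{The lower bound}
\begin{theorem}\label{th-main}
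Let $r,d,k\geq1$, and let $H$ be as in~\eqref{e-H}. There are a map $f:\R^d\to[0,1]$, computed by a ReLU net with $r+1$ layers of width $2^{k+1}d$, and a probability measure $\mu$, uniform on a finite union of subcubes of $[0,1]^d$, with the following property. If $V$ is the value of a stopping game with $N$ states and at most $r$ turns, then
\begin{equation}\label{e-main}
\int|V-f|\,d\mu\geq\frac14\Big(1-\frac NH\Big)\enspace .
\end{equation}
Moreover, for every threshold $\theta$, the accepted sets $\{V\geq\theta\}$ and $\{f\geq\frac12\}$ differ on a set of $\mu$-measure at least $\frac14(1-N/H)$.
\end{theorem}
\begin{proof}
Rescaling the input changes neither the shape of a net nor that of a game, so we may work on $\Omega$ instead of $[0,1]^d$. Let $f$ be given by~\eqref{e-f}. It uses one layer for each copy of $T$ and one layer for $\psi$.

For $0\leq j\leq r$, a \emph{cell of level $j$} is a set of the form
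\[
\{x\in\Omega\mid x\in Q_{\omega^1},\;T(x)\in Q_{\omega^2},\;\dots,\;T^{j-1}(x)\in Q_{\omega^j}\}\enspace .
\]
The cells of level $j$ are disjoint cubes of equal volume. The map $T^j$ restricts to a homothety from each of them onto $\Omega$. If $j<r$, this homothety sends the $2^n$ cells of level $j+1$ which the cell contains, its \emph{children}, to the cubes $Q_\omega$. Let $\mu$ be uniform on the union of the cells of level $r$. Under $\mu$, the strings $\omega^1,\dots,\omega^r$ are independent and uniform.

Call a cell of level $j$ \emph{good} if the values of all the states of rank at most $j$ are affine on it. The cell $\Omega$ of level $0$ is good. Let $N_j$ be the number of states of rank $j$, and let $Q$ be a good cell of level $j-1$. By Proposition~\ref{prop-peel}, the $N_j$ sets $K_s\cap Q$ with $s$ of rank $j$ are convex, and a child of $Q$ which none of them cuts is good. By Proposition~\ref{prop-cubes}, each of them cuts at most $D$ children. So the proportion of children of $Q$ which are not good is at most $N_j/H$. Summing over $j$, we find that the good cells of level $r$ have total measure at least $1-N/H$.

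On such a cell $V$ is affine. In the coordinates $u=T^r(x)/R\in[0,1]^d$ we have $f=\psi(u_1)$. Fix $u_2,\dots,u_d$, so that $V=\ell(u_1)$ with $\ell$ affine. Since $\psi(t)=\psi(1-t)$ and $\ell(t)+\ell(1-t)=2\ell(\frac12)$, the triangle inequality gives
\[
\int_0^1|\ell(t)-\psi(t)|\,dt\geq\int_0^1|\ell(\tfrac12)-\psi(t)|\,dt=\int_0^1|\ell(\tfrac12)-t|\,dt\geq\frac14\enspace .
\]
This proves~\eqref{e-main}. Lastly, $\{t\in[0,1]\mid\ell(t)\geq\theta\}$ is empty or is an interval containing $0$ or $1$. Its symmetric difference with $\{\psi\geq\frac12\}=[\frac14,\frac34]$ therefore has length at least $\frac14$.
\end{proof}

\begin{remark}\label{rk-param}
For $k=15$ we have $H\geq2^d$. The width is then $2^{16}d$, and the coefficients of the net are rational, with bit-length polynomial in $d$. We have not tried to optimize the constants.

For general $w\geq4d$, take $k\coloneqq\lfloor\log_2(w/d)\rfloor-1$. Then $2^k\geq w/(4d)$ and $k(k+2)\leq\log_2^2(w/d)$. Since $V=f$ forces $N\geq H$, this gives the lower bound in~\eqref{e-summary}.
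\end{remark}

\begin{remark}
By Proposition~\ref{prop-dict}, a net with at most $r$ turns and at most $H/4$ neurons has error at least $1/8$ in $L^1(\mu)$. This applies to all nets of depth $r$, with or without skip connections. For $r=1$, it applies to differences of input convex nets of any depth.
\end{remark}

\begin{remark}
In~\cite{GV} the output is itself a neuron. To follow that convention with $r+1$ layers, replace $\psi(t)$ by $(2t-1)^+$. This map equals $t-\psi(t)/2$ on $[0,1]$, so~\eqref{e-main} holds with $\frac18$ in place of $\frac14$.
\end{remark}

\subsection{Example of a hard net with weights $0,\pm1$}
Large coefficients are not needed if one asks for an exact representation. Fix $m\geq1$ and let
\[
\Delta(u,v)\coloneqq\|u\|_1-\|v\|_1\qquad(u,v\in\R^m)\enspace .
\]
Let $F_1(t)\coloneqq|t|$. Obtain $F_{r+1}$ from $F_r$ by replacing each variable by a copy of $\Delta$ on $2m$ new variables. Thus $F_2(u,v)=\big|\|u\|_1-\|v\|_1\big|$. The map $F_{r+1}$ has $(2m)^r$ variables. It is computed by a net with $r+1$ layers, fewer than $4(2m)^r$ neurons, no biases, and weights in $\{0,\pm1\}$.

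\begin{theorem}\label{th-example}
Let $r\geq1$. A stopping game with at most $r$ turns whose value agrees with $F_{r+1}$ on a neighbourhood of the origin has at least $2^{m-1}/(2m)^{r-1}$ states.
\end{theorem}
\begin{proof}
We use induction on $r$. Put $b\coloneqq(2m)^{r-1}$ and write $x=(u^1,v^1,\dots,u^b,v^b)$, so that
\[
F_{r+1}(x)=F_r\big(\Delta(u^1,v^1),\dots,\Delta(u^b,v^b)\big)\enspace .
\]
Suppose that $V=F_{r+1}$ on an open set $O\ni0$, and that the game has $N<2^m/(2b)$ states. The stopping regions of the states of rank $1$ are sublevel sets of convex piecewise-affine maps, hence polyhedra. Fix for each of them a description by finitely many nontrivial inequalities.

For a sign vector $\epsilon\in\{\pm1\}^{2mb}$, let $\ell^\epsilon_j$ be the linear form which equals $\Delta(u^j,v^j)$ on the open orthant with signs $\epsilon$. The subspace $L_\epsilon\coloneqq\bigcap_j\ker\ell_j^\epsilon$ contains the small positive multiples of $\epsilon$. So it meets the intersection of $O$ with this orthant in a nonempty relatively open set. Choose $x_\epsilon$ in this set so that each of our inequalities which is tight at $x_\epsilon$ is tight on all of $L_\epsilon$.

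Let $s$ have rank $1$, let $E_s\coloneqq\{\epsilon\mid x_\epsilon\in\partial K_s\}$, and let $\epsilon\in E_s$. Some inequality describing $K_s$ is tight on $L_\epsilon$, so it has the form $\sum_j\gamma_j\ell_j^\epsilon(x)\leq0$ with $\gamma\neq0$. Choose $j$ with $\gamma_j\neq0$. If $\epsilon'\neq\epsilon$ differs from $\epsilon$ only on the coordinates of $u^j$, then $\ell_j^\epsilon(x_{\epsilon'})<0$. If it differs only on those of $v^j$, then $\ell_j^\epsilon(x_{\epsilon'})>0$. In both cases $\ell_i^\epsilon(x_{\epsilon'})=0$ for $i\neq j$. According to the sign of $\gamma_j$, one of the two cases forces $x_{\epsilon'}\notin K_s$.

Hence, for each $\epsilon\in E_s$, one of the $2b$ groups $u^j,v^j$ is such that no other element of $E_s$ agrees with $\epsilon$ outside this group. It follows that $E_s$ contains at most a proportion $2b\,2^{-m}$ of all the sign vectors. By our assumption on $N$, some $\epsilon$ belongs to no $E_s$. By Proposition~\ref{prop-peel}, the values of all the states of rank $1$ are affine near $x_\epsilon$.

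Delete these states and absorb their affine values in the rewards. The remaining states had ranks between $2$ and $r$, so the new game has at most $r-1$ turns. For $t\in\R^b$, let $x(t)$ be obtained from $x_\epsilon$ by adding to the first coordinate of each $u^j$ the number $t_j$, multiplied by the sign of this coordinate. The map $t\mapsto x(t)$ is affine, and $F_{r+1}(x(t))=F_r(t)$ for small $t$. So $F_r$ is, near the origin, the value of a game with at most $N$ states and at most $r-1$ turns. If $r=1$, this says that $|t|$ is affine near $0$, which is false. If $r\geq2$, it contradicts the induction hypothesis.
\end{proof}

\section{ReLU neural nets as games with few turns}\label{sec-upper}
\subsection{Exact representation}
We use two standard facts. First, the maximum of affine maps $\ell_1,\dots,\ell_q$ is computed by a chain of $q-1$ neurons joined by nonnegative weights:
\begin{equation}\label{e-chain}
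\max(\ell_1,\dots,\ell_q)=\ell_q+y_q,\qquad y_1\coloneqq0,\quad y_i\coloneqq(\ell_{i-1}-\ell_i+y_{i-1})^+\enspace .
\end{equation}
Second, as in~\cite{ZNL}, each neuron of~\eqref{e-net} is a difference $y_i=g_i-h_i$ of convex maps, given by
\begin{equation}\label{e-dc}
h_i\coloneqq\sum_{j<i}(W_{ij}^+h_j+W_{ij}^-g_j),\qquad g_i\coloneqq\max\Big(h_i,\;A_i+\sum_{j<i}(W_{ij}^+g_j+W_{ij}^-h_j)\Big)\enspace .
\end{equation}

\begin{proposition}\label{prop-upper}
Let $r\geq1$. The output of a net with $d$ inputs and $r+1$ layers of width $w$ is the value of a game with at most $r$ turns and at most $6w\sum_{i\leq d}\binom wi+2rw$ states. The output of any net with $N$ neurons is the value of a game with at most $r$ turns and at most $4N2^{\lceil N/r\rceil}$ states.
\end{proposition}
\begin{proof}
The hyperplanes of the first layer divide $\R^d$ into at most $P\coloneqq\sum_{i\leq d}\binom wi$ regions. A neuron of the second layer has the form $(g-h)^+=\max(g,h)-h$, where $g$ and $h$ are convex and affine on each region. So $h$ is a maximum of at most $P$ affine maps, and $\max(g,h)$ is a maximum of at most $2P$ of them. By~\eqref{e-chain}, the first two layers can be replaced by chains with at most $3wP$ neurons in all. A negative weight between neurons can now only enter one of the remaining $r-1$ layers. Proposition~\ref{prop-dict} gives the first assertion.

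For the second one, split the neurons into at most $r$ consecutive blocks of size at most $q\coloneqq\lceil N/r\rceil$. View each block as a net whose inputs are $x$ and the outputs of the earlier blocks, and apply~\eqref{e-dc} to it. The maximum defining $g_i$ is attained by its first argument exactly when $y_i=0$. So the activation pattern of the block determines an affine expression for each $g_i$ and each $h_i$. Being convex, these maps are maxima of at most $2^q$ affine maps. Replace each neuron by the two corresponding chains. The new net has at most $2N2^q$ neurons, and its negative weights join different blocks. It thus has at most $r$ turns.
\end{proof}

\begin{remark}\label{rk-tight}
For $w\geq d$ we have $P\leq(ew/d)^d$, which gives the upper bound in~\eqref{e-summary}. For all $d$ we have $P\leq2^w$. In the other direction, Remark~\ref{rk-param} provides, for $N\geq2^{16}(r+1)$, a net with at most $N$ neurons which needs at least $2^{\lfloor 2^{-16}N/(r+1)\rfloor}$ states to be played in $r$ turns. So the exponents $w$ and $N/r$ are both optimal up to a constant factor.
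\end{remark}

\subsection{Approximation of Lipschitz nets}
We now discretize the input and simulate a Boolean circuit, a method used by Vardi and Shamir~\cite{VS}. The point here is that the whole simulation fits in one turn.

\begin{proposition}\label{prop-collapse}
Let $f:[0,1]^d\to[0,1]$ be computed by a ReLU net with rational coefficients, described by $b\geq d$ bits. Suppose that $f$ is $\Lambda$-Lipschitz in the sup-norm, with $\Lambda\geq1$, and let $0<\varepsilon<1$. There is a game with at most two turns, and with a number of states polynomial in $b$, $\Lambda$ and $1/\varepsilon$, such that $|V-f|\leq\varepsilon$ on $[0,1]^d$.
\end{proposition}
\begin{proof}
Put $m\coloneqq\lceil3\Lambda/\varepsilon\rceil$, $q\coloneqq\lceil3d/\varepsilon\rceil$ and $l\coloneqq\lceil\log_2(3/\varepsilon)\rceil$. For each shift $s\in\{0,\dots,q-1\}$, consider the grid $t_{s,a}\coloneqq(qa-s)/(qm)$, $0\leq a\leq m+1$, and the trapezoidal maps
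\[
\chi_{s,a}(t)\coloneqq\big[\min\big(1,\;2qm(t-t_{s,a}),\;2qm(t_{s,a+1}-t)\big)\big]^+\qquad(0\leq a\leq m)\enspace .
\]
Each of them is a linear combination of four neurons of the form $(t-\tau)^+$. Say that $s$ is \emph{safe} for $x\in[0,1]^d$ if all the $x_j$ are at distance at least $1/(2qm)$ from this grid. Each coordinate makes at most one shift unsafe. If $s$ is safe, then for each $j$ exactly one of the numbers $\chi_{s,a}(x_j)$ equals $1$, say for $a=a_j$, and the others vanish.

A rational net can be evaluated at a rational point in polynomial time. So, for each $s$, a circuit of polynomially many AND and NOT gates maps these $d(m+1)$ bits to bits $z_1,\dots,z_l$ such that $\sum_i2^{-i}z_i$ is within $2^{-l}$ of $f(t_{s,a_1}^+,\dots,t_{s,a_d}^+)$.

We simulate this circuit in the usual dual-rail encoding. A wire carries a pair $(u,\bar u)$, equal to $(\chi_{s,a}(x_j),1-\chi_{s,a}(x_j))$ at an input. A NOT gate swaps the two entries. With $u*v\coloneqq(u+v-1)^+$, an AND gate maps $(u,\bar u)$ and $(v,\bar v)$ to
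\[
\big(u*v,\;\;u*\bar v+\bar u*v+\bar u*\bar v\big)\enspace .
\]
This is correct on the pairs $(1,0)$ and $(0,1)$. Since $u*v\leq uv$ on $[0,1]^2$, it also preserves the conditions $u,\bar u\geq0$ and $u+\bar u\leq1$. So the simulated output $f_s\coloneqq\sum_i2^{-i}z_i$ always lies in $[0,1]$. When $s$ is safe, $|f_s(x)-f(x)|\leq\Lambda/m+2^{-l}\leq2\varepsilon/3$. The average of the $q$ maps $f_s$ is therefore within $2\varepsilon/3+d/q\leq\varepsilon$ of $f$.

In the resulting net, a negative weight between neurons can only leave a neuron $(x_j-\tau)^+$. So each path contains at most one such weight, and Proposition~\ref{prop-dict} applies.
\end{proof}

\section{Some applications to games with one player}\label{sec-appli}
We keep the notation of Section~\ref{sec-main}, and put $w\coloneqq2^{k+1}d$.

\subsection{Convex maps which need many turns}
By~\eqref{e-chain}, every convex piecewise-affine map is the value of a stopping game in which only \Max\ plays. Small games for such a map may nevertheless need both players, and arbitrarily many turns.

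\begin{proposition}\label{prop-convex}
For all $r,d,k\geq1$, there is a convex map on $\R^d$ with the following properties. It is computed by a ReLU net of depth at most $r+1$ with at most $(r+1)w$ neurons. It is the value of a Markov decision process with $O(rw)$ states, at most two actions per state, rewards affine in $x$, and discount factors allowed to exceed one. Every stopping game with at most $r$ turns which has this value has at least $H/2$ states.
\end{proposition}
\begin{proof}
Apply~\eqref{e-dc} to the net of Theorem~\ref{th-main}. Then $f=g-h$, where
\[
g\coloneqq A_0+\sum_i(W_{0i}^+g_i+W_{0i}^-h_i),\qquad h\coloneqq\sum_i(W_{0i}^+h_i+W_{0i}^-g_i)
\]
are convex. Since $g_i=h_i+y_i$, induction shows that all the $g_i$ and $h_i$ are linear combinations of the $y_j$. So $g$ and $h$ are computed by the same neurons as $f$, with other output weights. Also, \eqref{e-dc} involves only maxima and nonnegative combinations, so it is the Bellman equation of a process with one state for each $g_i$ and each $h_i$.

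Suppose that $g$ and $h$ were both values of games with at most $r$ turns and fewer than $H/2$ states. Exchanging the players and negating the rewards in the second game gives the value $-h$. The disjoint union of the two games would then have value $f$, at most $r$ turns and fewer than $H$ states, contrary to~\eqref{e-main}. So $g$ or $h$ has the required properties.
\end{proof}

\subsection{Bounds on the horizon for nonnegative weights}
A game of horizon $r$ has at most $r$ turns. We finally show that even a single turn cannot be traded cheaply for a bounded horizon.

\begin{proposition}\label{prop-horizon}
For all $r,d,k\geq1$, there is a net with $d+1$ inputs, $r+1$ layers of width $w$, and nonnegative weights, such that every stopping game of horizon at most $r$ which has the same value on $[0,1]^{d+1}$ has at least $H/2$ states.
\end{proposition}
\begin{proof}
We lift the cubes $Q_\omega$ to a convex hypersurface. With the sets $\mathcal{T}_j$ from the proof of Proposition~\ref{prop-cubes}, let
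\[
g(x)\coloneqq\sum_{j\in[d]}\sum_{\tau\in\mathcal{T}_j}(x_j-\tau)^+,\qquad G\coloneqq\max_\Omega g,\qquad u(x,t)\coloneqq g(x)+t-G\enspace .
\]
The convex map $g$ is affine on each $Q_\omega$, and its gradients on these cubes are distinct integer vectors. Let $\mathbf 1\coloneqq(1,\dots,1)$. Choose $\kappa\geq0$ so large that $T_0+\kappa g\mathbf 1$ gives a nonnegative weight to every neuron. Put $\delta\coloneqq\rho/(1+\kappa)$ and $\hat R\coloneqq\max(R,G+1)$, and define
\begin{align*}
\hat T(x,t)&\coloneqq(\hat R/\delta)\,\big(T_0(x)+\kappa(u-\delta)\mathbf 1,\;u\big)\enspace,\\
\hat Q_\omega&\coloneqq\big\{(x,t)\mid\big(x-p_\omega+\kappa(u-\delta)\mathbf 1,\;u\big)\in[0,\delta]^{d+1}\big\}\enspace ,
\end{align*}
where $u=u(x,t)$. On $\hat\Omega\coloneqq[0,\hat R]^{d+1}$ we have $t=t^+$, so $\hat T$ is computed there by one layer of width $w$ with nonnegative weights. If $(x,t)\in\hat Q_\omega$, then $x\in Q_\omega$ and $0\leq t\leq G+1$. Hence $\hat Q_\omega\subset\hat\Omega$, and $\hat T$ is an affine bijection from $\hat Q_\omega$ onto $\hat\Omega$.

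We claim that a hyperplane meets at most $D+1$ of the sets $\hat Q_\omega$. Suppose that it meets $\hat Q_\omega$ at $(x_\omega,t_\omega)$ for each $\omega\in\Sigma$. If its equation is $\ip{c}{x}=\theta$, then~\eqref{e-support} holds with $c^\omega=c/\|c\|_\infty$, so $|\Sigma|\leq D$. Otherwise its equation is $t=\ell(x)$ with $\ell$ affine. The convex map $g+\ell-G$ then takes a value in $[0,\delta]$ at each $x_\omega$. Its gradient $\gamma_\omega$ on $Q_\omega$ is a subgradient at $x_\omega$, so
\[
\ip{\gamma_\omega}{x_{\omega'}-x_\omega}\leq\delta\qquad(\omega,\omega'\in\Sigma)\enspace .
\]
The $\gamma_\omega$ differ by nonzero integer vectors, so all but at most one satisfy $\|\gamma_\omega\|_\infty\geq\frac12$. For these, $c^\omega\coloneqq\gamma_\omega/\|\gamma_\omega\|_\infty$ gives $\ip{c^\omega}{p_{\omega'}-p_\omega}\leq2\delta+d\rho<4\eta$. The claim follows from Proposition~\ref{prop-count}.

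Consider the net $(\hat T^r(x,t)_1-\hat R/2)^+$ on $\hat\Omega$, which we may rescale to the unit cube. Define cells from $\hat T$ as in the proof of Theorem~\ref{th-main}. Given a game with $N<H/2$ states, call a cell of level $j$ good if the values of all the states of \emph{height} at most $j$ are affine on it. On a good cell of level $j-1$, the map $U_s-\alpha_s$ is affine for each state $s$ of height $j$. By the claim, it takes both signs on at most $D+1\leq2D$ children. Since $2DN<2^n$, some child is good. By induction, there is a good cell of level $r$. If the horizon is at most $r$, the value of the game is affine on this cell, whereas the output of the net is not.
\end{proof}

\begin{thebibliography}{BBH{\etalchar{+}}25}
\providecommand{\etalchar}[1]{$^{#1}$}
\bibitem[AXK17]{AXK} B.~Amos, L.~Xu, and J.~Z. Kolter. Input convex neural networks. In \emph{Proceedings of ICML}, 2017.
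\bibitem[BBH+25]{BBH} E.~Bakaev, F.~Brunck, C.~Hertrich, D.~Reichman, and A.~Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs, 2025. arXiv:2505.06169.
\bibitem[BCH20]{BCH} B.~Bukh, T.-W. Chao, and R.~Holzman. On convex holes in $d$-dimensional point sets, 2020. arXiv:2007.08972.
\bibitem[BHR+26]{BHR} F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need, 2026. arXiv:2610.28587.
\bibitem[ES16]{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{Proceedings of COLT}, 2016.
\bibitem[GV25]{GV} S.~Gaubert and Y.~Vlassopoulos. Relu and softplus neural nets as zero-sum turn-based games. arXiv preprint, December 2025.
\bibitem[H{\aa}s86]{Has} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{Proceedings of STOC}, 1986.
\bibitem[HKS26]{HKS} S.~Hundrieser, I.~Kong, and J.~Schmidt-Hieber. Hyper input convex neural networks for shape constrained learning and optimal transport, 2026. arXiv:2604.26942.
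\bibitem[HL24]{HL} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations, 2024. arXiv:2411.03006.
\bibitem[Hor83]{Hor} J.~D. Horton. Sets with no empty convex 7-gons. \emph{Canad. Math. Bull.}, 26:482--484, 1983.
\bibitem[KV03]{KV} G.~K\'arolyi and P.~Valtr. Point configurations in $d$-space without large subsets in convex position. \emph{Discrete Comput. Geom.}, 30:277--286, 2003.
\bibitem[Saf26]{Saf} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks, 2026. arXiv:2608.23877.
\bibitem[SRV24]{SRV} I.~Safran, D.~Reichman, and P.~Valiant. How many neurons does it take to approximate the maximum? In \emph{Proceedings of SODA}, 2024.
\bibitem[Tel16]{Tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Proceedings of COLT}, 2016.
\bibitem[VS20]{VS} G.~Vardi and O.~Shamir. Neural networks with small weights and depth-separation barriers. In \emph{Proceedings of NeurIPS}, 2020.
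\bibitem[ZBL+26]{ZBL} J.~P. Zimmermann, J.~Berend, G.~Loho, S.~Lapuschkin, and W.~Samek. Playing the network backward: a game theoretic attribution framework, 2026. arXiv:2605.06212.
\bibitem[ZNL18]{ZNL} L.~Zhang, G.~Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In \emph{Proceedings of ICML}, 2018.
\end{thebibliography}

\end{document}
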